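# A second-derivative SQP method with an $O(\epsilon^{-5/3})$ subproblem bound for $\ell_1$-penalty problems with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

Gould and Robinson (2012, *IMA J. Numer. Anal.*, **32**, 580–601) proved that their method S2QP reaches a first-order critical point of the $\ell_1$-penalty function along a subsequence. They assumed twice continuously differentiable data, bounded iterates, bounded model matrices and uniformly convex predictor subproblems. We add to S2QP a nonmonotone phase that is entered only when progress stalls and that solves a relaxed form of the accelerator subproblem. Under the same assumptions, every limit point of the major iterates of the modified method is first-order critical, and some limit point of the method also satisfies a second-order condition. If the Hessians are locally Lipschitz continuous, an $\epsilon$-critical point is found after a total of $O(\epsilon^{-5/3})$ convex quadratic programs and trust-region subproblems, each solved exactly. The penalty parameter is fixed, and no constraint qualification is needed. The best earlier bound known to us on the number of such subproblems for general nonconvex inequality constraints is $O(\epsilon^{-7/4})$, due to Hinder and Ye. We also show that unmodified S2QP may need a multiple of $\epsilon^{-2}$ iterations.

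*Keywords:* nonlinear programming; nonlinear inequality constraints; sequential quadratic programming; $\ell_1$-penalty function; worst-case complexity.

## 1. Introduction

Gould & Robinson (2012) analysed a second-derivative sequential quadratic programming method, S2QP, for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1. \qquad (\ell_1\text{-}\sigma)$$

Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, are twice continuously differentiable, and $\sigma>0$ is fixed. This is the exact penalty form of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to } c(x)\ge0. \tag{NP}$$

The attraction of S2QP is that it can use exact Hessians while solving only tractable subproblems: a strictly convex quadratic program (QP) for the predictor step, and a trust-region subproblem for the accelerator step. The main result of that paper, Theorem 3.4, states that some iterate or some limit point is first-order critical for $\phi$. It gives neither a rate nor second-order information.

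Rates are known for related methods. Cartis *et al.* (2011) find an $\epsilon$-critical point of $\phi$, in a sense equivalent to Definition 1.1 below, with $O(\epsilon^{-2})$ convex subproblems. On a fixed problem, bounds of this kind can be refined to $o(\epsilon^{-2})$ (Gratton *et al.*, 2024). With Lipschitz Hessians the number of *evaluations* can be reduced to $O(\epsilon^{-3/2})$ (Cartis *et al.*, 2022). However, each step is then an approximate critical point of a nonconvex model that is itself of the form ($\ell_1$-$\sigma$), and the work of finding it is not counted.

When all subproblems are tractable and all are counted, the exponent $3/2$ is known for linear constraints (Haeser *et al.*, 2019) and for regular equality constraints (Dimou and O'Neill; see the account in Smee & Roosta, 2026). For general nonconvex inequalities, the best bound we know is the $O(\epsilon^{-7/4})$ trust-region subproblems of Hinder & Ye (2024). It applies to ($\ell_1$-$\sigma$) through the elastic reformulation.

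The purpose of this paper is to strengthen Theorem 3.4 of Gould and Robinson to a quantitative result that improves on this bound. To do so we add one ingredient to S2QP, a nonmonotone phase of relaxed accelerator steps. Under the assumptions of their theorem we obtain first-order criticality of all limit points of the major iterates, a second-order condition, and an explicit iteration bound. The bound is $O(\epsilon^{-5/3})$ when the Hessians are locally Hölder continuous with exponent at least $1/2$, and its constant has no explicit dependence on $n$. The new phase borrows from the method of Hinder and Ye, with which it is compared in Section 6.

Section 2 states the algorithm and Section 3 proves the main result. Section 4 treats two variants that use known Lipschitz constants. The first needs only $O(\epsilon^{-3/2})$ evaluations, and the second finds approximate Fritz John points of (NP) from a strictly feasible start. Section 5 shows that unmodified S2QP does not satisfy the new bound, and Section 6 concludes.

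### 1.1 *Notation*

We write $\|\cdot\|$ for the two-norm, $[v]^-=\min(0,v)$ componentwise, $g=\nabla f$, and $J$ for the Jacobian of $c$. A subscripted index set selects rows. The Lagrangian is $\mathcal L(x,y)=f(x)-y^Tc(x)$. With $Y=[0,\sigma]^m$ we have $\phi(x)=\max_{y\in Y}\mathcal L(x,y)$, and for $y\in Y$ we set

$$\Gamma(x,y)=\phi(x)-\mathcal L(x,y)=\sum_{i=1}^m\max\{y_ic_i(x),\,-(\sigma-y_i)c_i(x)\}\ge0. \tag{1.1}$$

**DEFINITION 1.1** A pair $(x,y)$ is *$\epsilon$-critical* if $y\in Y$, $\|\nabla_x\mathcal L(x,y)\|\le\epsilon$ and $\Gamma(x,y)\le\epsilon$.

A point is first-order critical for $\phi$ exactly when it belongs to a $0$-critical pair. An $\epsilon$-critical pair with $\|y\|_\infty\le\sigma/2$ is an approximate Karush–Kuhn–Tucker (KKT) pair for (NP), since (1.1) then gives $\|[c(x)]^-\|_1\le2\epsilon/\sigma$ and $\sum_i|y_ic_i(x)|\le\epsilon$.

## 2. Algorithm

We first recall S2QP, by which we mean Algorithm 2.1 of Gould & Robinson (2012). At a point $x$, and for a symmetric matrix $G$, let

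$$M^G(s)=f(x)+g(x)^Ts+\tfrac12s^TGs+\sigma\|[c(x)+J(x)s]^-\|_1,\qquad \Delta M^G(s)=\phi(x)-M^G(s).$$

An iteration chooses a positive-definite matrix $B$ and a symmetric matrix $H$. The predictor step $s^{\rm P}$ minimizes $M^B$. The Cauchy step $s^{\rm CP}$ minimizes $M^H$ over the nonnegative multiples of $s^{\rm P}$ of infinity-norm at most $\Delta^{\rm P}$. The optional accelerator step $s^{\rm A}$ solves

$$\underset{s}{\text{minimize}}\ \ (g+Hs^{\rm P})^Ts+\tfrac12s^THs\quad\text{subject to } [Js]_{\mathcal A(s^{\rm P})}=0,\ \ \|s\|\le\Delta^{\rm A}, \tag{EQP}$$

where $\mathcal A(s^{\rm P})=\{i:[c+Js^{\rm P}]_i\le0\}$ and $\Delta^{\rm A}=\tau_f\Delta^{\rm P}$ with $\tau_f\ge1$. The trial step $s$ is $s^{\rm P}+s^{\rm A}$ if this satisfies

$$\Delta M^H(s)\ge\eta\,\Delta M^H(s^{\rm CP}), \tag{2.1}$$

and is $s^{\rm CP}$ otherwise. The parameters $\eta$, $\eta_{\rm S}$ and $\eta_c$ used here and below lie in $(0,1)$.

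We group the iterations into *cycles*. A cycle starts at a *base point* $x$ and has at most $N+1$ iterations, where $N$ is the parameter *max_fails*. Let $s$, $s^{\rm CP}$ and $M^H$ belong to its first iteration.

* The cycle *succeeds* if one of its trial points lowers $\phi$ from $\phi(x)$ by at least $\eta_{\rm S}\Delta M^H(s)$. Failing that, it succeeds if $x+s^{\rm CP}$ lowers $\phi$ by at least $\eta_{\rm S}\Delta M^H(s^{\rm CP})$. The point found becomes the base point, and the new radius is at least a fixed $\Delta_{\rm RESET}>0$.
* Otherwise the cycle *fails*. The base point is kept and $\Delta^{\rm P}$ is multiplied by $\eta_c$.

The radius never exceeds a fixed $\Delta_{\max}$. We write $\Delta_{\min}$ for the smaller of $\Delta_{\rm RESET}$ and the initial radius.

The new phase measures progress with a smoothing of $\phi$. For $\mu>0$ let

$$p(u)=\max_{0<t<\sigma}\Big\{-tu+\mu\log\frac{4t(\sigma-t)}{\sigma^2}\Big\},\qquad \phi_\mu(x)=f(x)+\sum_{i=1}^mp(c_i(x)). \tag{2.2}$$

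The maximizer $y=y(u)$ satisfies

$$u=\frac\mu y-\frac\mu{\sigma-y},\qquad\text{that is,}\qquad y(u)=\frac\sigma2\Big(1-\frac{\sigma u}{2\mu+\sqrt{4\mu^2+\sigma^2u^2}}\Big). \tag{2.3}$$

At a point $z$ we set $y_i=y(c_i(z))$, $w_i=\min(y_i,\sigma-y_i)$, $W={\rm diag}(w)$, $J=J(z)$ and $H=\nabla_{xx}\mathcal L(z,y)$. The *relaxed accelerator subproblem* is

$$\underset{\|s\|\le\Delta}{\text{minimize}}\ \ q(s)=\nabla_x\mathcal L(z,y)^Ts+\tfrac12s^THs+\frac3\mu\|WJs\|^2. \tag{REQP}$$

Its last term takes the place of the equality constraints in (EQP). The weight $w_i^2/\mu$ is large for nearly active constraints and small for the others. Since $p''(c_i(z))\le w_i^2/\mu$, this term is at least six times its counterpart in the Taylor model of $\phi_\mu$. The overweighting is deliberate and is the source of the improved exponent.

A global solution $s$ of (REQP) has a multiplier $\lambda\ge0$ such that

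$$K=H+\frac6\mu J^TW^2J+\lambda I\succeq0,\qquad Ks=-\nabla_x\mathcal L(z,y),\qquad\lambda(\Delta-\|s\|)=0 \tag{2.4}$$

(Moré & Sorensen, 1983). From it we form

$$y^+=y-\frac6\mu W^2Js,\qquad \pi=\tfrac12\lambda\Delta^2+\frac1\mu\|WJs\|^2,\qquad\alpha=\min\Big\{1,\frac{\mu}{4\|WJs\|}\Big\}, \tag{2.5}$$

with $\alpha=1$ if $WJs=0$.

**ALGORITHM 2.1** (Relaxed phase). Input: $z$ and $\epsilon\in(0,1]$.

Set $\mu=\epsilon/(3m)$ and $\Delta=\min\{1/(27m),\sqrt\epsilon\}$. Repeat the following iteration.

1. Solve (REQP) at $z$ and compute (2.5).
2. If $\pi\le\epsilon\Delta/4$ and $(z+s,y^+)$ is $\epsilon$-critical, return this pair.
3. If $\phi_\mu(z+\alpha s)\le\phi_\mu(z)-\epsilon\Delta/8$, accept the step: $z\leftarrow z+\alpha s$. Otherwise set $\Delta\leftarrow\Delta/2$.

The function $\phi$ may increase during this phase. As in the watchdog technique of Chamberlain *et al.* (1982), we return to the saved point unless the phase has lowered $\phi$ sufficiently.

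**ALGORITHM 2.2** (S2QP with relaxed phases). Input: $x_0$ and the data required by S2QP.

Set $l=0$, and write $\epsilon_l=2^{-l}$. For $j=0,1,\dots$ perform the following *major iteration*.

1. Continue S2QP from the base point $x_j$ for $\lceil\epsilon_l^{-1/2}\rceil$ cycles, stopping early at a first-order critical base point. Call the last base point $\bar x_j$ and set $x_{j+1}=\bar x_j$.
2. If $\phi(\bar x_j)\le\phi(x_j)-\epsilon_l$, go to the next major iteration.
3. Apply Algorithm 2.1 to $(\bar x_j,\epsilon_l)$ and call the result $(\hat x_l,\hat y_l)$.
4. If $\phi(\hat x_l)\le\phi(\bar x_j)-\epsilon_l$, *restart* S2QP with $x_{j+1}=\hat x_l$, multiplier $\hat y_l$ and $\Delta^{\rm P}=\Delta_{\rm RESET}$.
5. Set $l\leftarrow l+1$.

By an *iteration* we mean an iteration of S2QP or of Algorithm 2.1. Each solves at most one convex QP and one trust-region subproblem. All subproblems are assumed to be solved exactly. Note that $\phi$ is nonincreasing along the base points.

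## 3. Convergence properties

We start by relating Definition 1.1 to two standard criticality measures. The first is $\chi(x)=\max_s\Delta M^I(s)$, the measure of Gould & Robinson (2012) with $B=I$. The second is $\Psi(x)=\max_{\|s\|\le1}\Delta M^0(s)$, used by Cartis *et al.* (2011).

**LEMMA 3.1** We have

$$\chi(x)=\min_{y\in Y}\big\{\Gamma(x,y)+\tfrac12\|\nabla_x\mathcal L(x,y)\|^2\big\},\qquad\Psi(x)=\min_{y\in Y}\big\{\Gamma(x,y)+\|\nabla_x\mathcal L(x,y)\|\big\}.$$

Hence both measures are continuous and vanish exactly at first-order critical points. If $\Psi(x)\le\epsilon$, then $x$ belongs to an $\epsilon$-critical pair. If $x$ belongs to such a pair, then $\Psi(x)\le2\epsilon$.

*Proof.* We have $\Delta M^0(s)=\min_{y\in Y}\{\Gamma(x,y)-\nabla_x\mathcal L(x,y)^Ts\}$. The expression in braces is affine in each of $y$ and $s$, and $Y$ is compact and convex. The minimax theorem gives both formulae, and the other claims follow from them. □

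The following assumptions are those of Theorem 3.4 of Gould & Robinson (2012), imposed on the iterates of Algorithm 2.2.

**A1.** The base points, and the points $z$ of the relaxed phases, lie in a compact set $\mathcal B$.

**A2.** The matrices used by S2QP satisfy $\lambda_{\min}I\preceq B\preceq\lambda_{\max}I$ and $\|H\|\le b_H$ for fixed positive $\lambda_{\min}$, $\lambda_{\max}$ and $b_H$.

The next lemma is a variant of the Cauchy estimate in Lemma 3.2 of that paper.

**LEMMA 3.2** Under A1 and A2 there is a $\kappa>0$ with the following properties at every base point $x$ with $\chi(x)>0$. A cycle with $\Delta^{\rm P}\le\kappa\sqrt{\chi(x)}$ succeeds, and every successful cycle lowers $\phi$ by at least $\kappa\chi(x)$.

*Proof.* Write $\chi=\chi(x)$, $\chi_B=\Delta M^B(s^{\rm P})$ and $b=\max(1,\lambda_{\max})$. The function $\Delta M^0$ is concave and vanishes at $0$. Evaluating $\Delta M^B$ at $1/b$ times the maximizer of $\Delta M^I$ therefore gives $\chi_B\ge\chi/b$. Strong convexity of $M^B$ gives $\lambda_{\min}\|s^{\rm P}\|^2\le2\chi_B$. Hence, for $0\le t\le\min\{1,\lambda_{\min}/(2b_H)\}$,

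$$\Delta M^H(ts^{\rm P})\ge t\chi_B-\tfrac12t^2b_H\|s^{\rm P}\|^2\ge\tfrac12t\chi_B .$$

Every $t\le\Delta^{\rm P}\sqrt{\lambda_{\min}/(2\chi_B)}$ is admissible for the Cauchy step. Thus, for a constant $\kappa_1>0$,

$$\Delta M^H(s^{\rm CP})\ge\kappa_1\min\{\chi,\Delta^{\rm P}\sqrt\chi\}. \tag{3.1}$$

Taylor's theorem gives $|\phi(x+s^{\rm CP})-M^H(s^{\rm CP})|\le\kappa_2(\Delta^{\rm P})^2$ for a constant $\kappa_2>0$. So the cycle succeeds if $\Delta^{\rm P}\le\kappa_3\sqrt\chi$, where $\kappa_3=\min\{1,(1-\eta_{\rm S})\kappa_1/\kappa_2\}$.

It follows that every cycle at $x$ has $\Delta^{\rm P}\ge\min\{\Delta_{\min},\eta_c\kappa_3\sqrt\chi\}$. This is at least a fixed multiple of $\sqrt\chi$, because $\chi$ is bounded on $\mathcal B$. By (2.1), a success lowers $\phi$ by at least $\eta\eta_{\rm S}\Delta M^H(s^{\rm CP})$, and (3.1) completes the proof. □

We now turn to the relaxed phase, beginning with the scalar function $p$.

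**LEMMA 3.3** Let $y=y(u)$ and $w=\min(y,\sigma-y)$, and let $v$ satisfy $w|v|\le\mu/2$. Then

(i) $w|u|\le\mu$ and $0\le\sigma\max(0,-u)-p(u)\le\mu+\mu\log\big(1+\sigma|u|/(4\mu)\big)$;

(ii) $p(u+v)\le p(u)-yv+w^2v^2/\mu$;

(iii) if $|t-y|\le w$, then $t\in[0,\sigma]$ and $\max\{t(u+v),-(\sigma-t)(u+v)\}\le3\mu$.

*Proof.* By (2.3),

$$w|u|\le\max\{yu,-(\sigma-y)u\}=\sigma\max(0,-u)+yu\le\mu$$

and

$$\frac{4y(\sigma-y)}{\sigma^2}=\frac{4\mu}{2\mu+\sqrt{4\mu^2+\sigma^2u^2}}\ge\frac1{1+\sigma|u|/(4\mu)} .$$

These give the two upper bounds in (i). The lower bound holds because the logarithm in (2.2) is nonpositive.

For (ii), let $\psi(t)$ be the function maximized in (2.2). Then $\psi'(y)=0$ and

$$-\psi''(t)\ge\frac{\mu}{\min(t,\sigma-t)^2}\ge\frac{\mu}{(w+|t-y|)^2}.$$

Integrating twice gives $\psi(t)\le p(u)-\mu(a-\log(1+a))$, where $a=|t-y|/w$. With $b=w|v|/\mu\le1/2$ we obtain

$$p(u+v)-p(u)+yv\le\mu\max_{a\ge0}\{ab-a+\log(1+a)\}=\mu(-b-\log(1-b))\le\mu b^2 .$$

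For (iii), the symmetry $(u,v,y,t)\mapsto(-u,-v,\sigma-y,\sigma-t)$ allows us to assume that $w=y\le\sigma/2$. Then $0\le t\le2y\le\sigma$, and (2.3) gives

$$-\frac\mu\sigma\le\frac\mu{2y}-\frac\mu{\sigma-y}\le u+v\le\frac{3\mu}{2y}.$$

The claim follows. □

Let $\Omega$ be a compact convex set containing every point within distance $1$ of $\mathcal B$. Let $L_J$ be a Lipschitz constant for $J$ on $\Omega$. Since the data are twice continuously differentiable, there is a continuous nondecreasing $\omega$ with $\omega(0)=0$ such that

$$\|\nabla_{xx}\mathcal L(x,y)-\nabla_{xx}\mathcal L(x',y)\|\le\omega(\|x-x'\|)\qquad(x,x'\in\Omega,\ y\in Y).$$

The next lemma contains the two essential estimates. In the first, the curvature of the constraints costs only a term of *fourth* order in $\Delta$.

**LEMMA 3.4** Let $z\in\mathcal B$ and $0<\Delta\le1$, and suppose that $\|w\|_\infty L_J\Delta^2\le\mu/2$. Then

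$$\|W(c(z+\alpha s)-c(z))\|\le\mu/2, \tag{3.2}$$

$$\phi_\mu(z+\alpha s)\le\phi_\mu(z)-\alpha^2\pi+\tfrac12\omega(\Delta)\Delta^2+\frac{\|w\|_\infty^2L_J^2\Delta^4}{2\mu}, \tag{3.3}$$

$$\|\nabla_x\mathcal L(z+s,y^+)\|\le\lambda\Delta+\omega(\Delta)\Delta+\frac6\mu\|w\|_\infty L_J\Delta\|WJs\|. \tag{3.4}$$

Moreover, $\alpha^2\pi\ge\min\{\pi,\mu/16\}$.

*Proof.* Write $v=c(z+\alpha s)-c(z)=\alpha Js+e$. Then $\|We\|\le\frac12\|w\|_\infty L_J\Delta^2\le\mu/4$ and $\alpha\|WJs\|\le\mu/4$, which proves (3.2). We may therefore apply Lemma 3.3(ii) to each constraint. Together with Taylor's theorem this gives

$$\begin{aligned}
\phi_\mu(z+\alpha s)-\phi_\mu(z)&\le\mathcal L(z+\alpha s,y)-\mathcal L(z,y)+\frac1\mu\|Wv\|^2\\
&\le\alpha\nabla_x\mathcal L(z,y)^Ts+\frac{\alpha^2}2s^THs+\tfrac12\omega(\Delta)\Delta^2+\frac{2\alpha^2}\mu\|WJs\|^2+\frac2\mu\|We\|^2\\
&=q(\alpha s)-\frac{\alpha^2}\mu\|WJs\|^2+\tfrac12\omega(\Delta)\Delta^2+\frac2\mu\|We\|^2 .
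\end{aligned}$$

By (2.4), $\nabla_x\mathcal L(z,y)^Ts=-s^TKs\le0$ and $q(s)=-\frac12s^TKs-\frac12\lambda\Delta^2$. Since $\alpha\le1$, it follows that $q(\alpha s)\le\alpha^2q(s)\le-\frac12\alpha^2\lambda\Delta^2$. This proves (3.3).

Next, (2.4) and (2.5) give $\nabla_x\mathcal L(z,y)+Hs-J^T(y^+-y)=-\lambda s$. Therefore

$$\nabla_x\mathcal L(z+s,y^+)=-\lambda s+\big[\nabla_x\mathcal L(z+s,y)-\nabla_x\mathcal L(z,y)-Hs\big]-(J(z+s)-J)^T(y^+-y).$$

Since $\|y^+-y\|\le(6/\mu)\|w\|_\infty\|WJs\|$, we obtain (3.4). Finally, if $\alpha<1$, then $\alpha^2\pi\ge\alpha^2\|WJs\|^2/\mu=\mu/16$. □

Let $\rho(\epsilon)$ be the largest $\Delta>0$ such that

$$\Delta\le\min\Big\{\frac1{27m},\sqrt\epsilon\Big\},\qquad\omega(\Delta)\Delta\le\frac\epsilon8,\qquad108\,m\sigma^2L_J^2\Delta^3\le\epsilon^2. \tag{3.5}$$

The function $\rho$ is nondecreasing. For each fixed $C>0$, the value $\Delta=C\epsilon$ satisfies (3.5) once $\epsilon$ is small enough. Hence

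$$\epsilon/\rho(\epsilon)\to0\quad\text{as }\epsilon\to0. \tag{3.6}$$

We also set

$$D=\phi(x_0)-\min_{\mathcal B}\phi,\qquad\kappa_c=\max_{x\in\mathcal B}\|c(x)\|_\infty,\qquad\theta(\epsilon)=1+\log(1+m\sigma\kappa_c/\epsilon).$$

**LEMMA 3.5** Assume A1. An iteration of Algorithm 2.1 whose radius satisfies (3.5) either returns or accepts its step. Consequently, a relaxed phase with tolerance $\epsilon$ called by Algorithm 2.2 has $\Delta\ge\rho(\epsilon)/2$ throughout, and returns after at most

$$\frac{16D+7\epsilon\theta(\epsilon)}{\epsilon\rho(\epsilon)}$$

iterations.

*Proof.* Suppose that (3.5) holds, and recall that $\mu=\epsilon/(3m)$ and $\|w\|_\infty\le\sigma/2$. We have $\sigma^2L_J^2\Delta^4\le\epsilon^2\Delta/(108m)\le\mu^2$, so Lemma 3.4 applies. There are two cases.

*Case 1: $\pi>\epsilon\Delta/4$.* Since $\mu/16=\epsilon/(48m)\ge\epsilon\Delta/4$, we have $\alpha^2\pi\ge\epsilon\Delta/4$. By (3.3) and (3.5),

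$$\phi_\mu(z)-\phi_\mu(z+\alpha s)\ge\epsilon\Delta\Big(\frac14-\frac1{16}-\frac1{288}\Big)\ge\frac{\epsilon\Delta}8,$$

and the step is accepted.

*Case 2: $\pi\le\epsilon\Delta/4$.* The definition of $\pi$ gives

$$\lambda\Delta\le\epsilon/2,\qquad\|WJs\|\le\tfrac12\mu\sqrt{3m\Delta}\le\mu/6. \tag{3.7}$$

Thus $\alpha=1$ and $|y_i^+-y_i|\le w_i$ for all $i$. By (3.2), Lemma 3.3(iii) and (1.1), we have $y^+\in Y$ and $\Gamma(z+s,y^+)\le3m\mu=\epsilon$. By (3.4), (3.5) and (3.7),

$$\|\nabla_x\mathcal L(z+s,y^+)\|\le\frac\epsilon2+\frac\epsilon8+\frac32\sigma L_J\sqrt{3m\Delta^3}\le\frac\epsilon2+\frac\epsilon8+\frac\epsilon4<\epsilon .$$

So the algorithm returns.

The radius starts at or above $\rho=\rho(\epsilon)$ and is halved only when it exceeds $\rho$. Hence $\Delta\ge\rho/2$, and the halvings and the final iteration number at most $2+\log_2(1/\rho)\le1/\rho$.

Each accepted step lowers $\phi_\mu$ by at least $\epsilon\rho/16$. By Lemma 3.3(i), $0\le\phi-\phi_\mu\le\epsilon\theta(\epsilon)/3$ on $\mathcal B$. The phase starts at a point where $\phi\le\phi(x_0)$, so $\phi_\mu$ can fall by at most $D+\epsilon\theta(\epsilon)/3$. Adding the two counts and using $\theta\ge1$ gives the bound. □

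We can now prove the main result.

**THEOREM 3.6** Let $f$ and $c$ be twice continuously differentiable, and let A1 and A2 hold for Algorithm 2.2. Then the algorithm produces an $\epsilon_l$-critical pair $(\hat x_l,\hat y_l)$ for every $l\ge0$, and the following hold.

(i) Every limit point of $\{x_j\}$ is first-order critical for problem ($\ell_1$-$\sigma$).

(ii) The sequence $\{(\hat x_l,\hat y_l)\}$ is bounded, and each of its limit points $(x_*,y_*)$ is $0$-critical. Let $\mathcal A=\{i:c_i(x_*)=0\}$ and $r_*=\limsup_{x\to x_*}{\rm rank}\,J_{\mathcal A}(x)$. Then $\nabla_{xx}\mathcal L(x_*,y_*)$ is positive semidefinite on a subspace of ${\rm null}\,J_{\mathcal A}(x_*)$ of dimension $n-r_*$. If $J_{\mathcal A}$ has constant rank near $x_*$, this subspace is the whole null space.

(iii) The total number of iterations needed to produce $(\hat x_l,\hat y_l)$ is at most

$$(2N+34)\,\frac{D+(l+1)\epsilon_l\theta(\epsilon_l)}{\epsilon_l\,\rho(\epsilon_l)}. \tag{3.8}$$

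Assumption A2 is needed only for part (i).

*Proof.* Every relaxed phase is finite by Lemma 3.5. A major iteration without such a phase lowers $\phi$ by at least the current tolerance, and $\phi$ is bounded below on $\mathcal B$. Hence $l\to\infty$.

We first prove (iii). Up to the production of $(\hat x_l,\hat y_l)$, there are $l+1$ major iterations with a relaxed phase and at most $D/\epsilon_l$ without one. Each contains at most $2(N+1)\epsilon_l^{-1/2}\le2(N+1)/\rho(\epsilon_l)$ iterations of S2QP. The iterations of S2QP therefore number at most

$$2(N+1)\frac{D+(l+1)\epsilon_l}{\epsilon_l\rho(\epsilon_l)} .$$

By Lemma 3.5, the monotonicity of $\rho$ and $\theta$, and the inequality $\sum_{i\le l}1/\epsilon_i\le2/\epsilon_l$, the relaxed phases contribute at most

$$\frac{32D+7(l+1)\epsilon_l\theta(\epsilon_l)}{\epsilon_l\rho(\epsilon_l)} .$$

The sum of these two quantities is at most (3.8).

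For (i), suppose that $\chi(x_j)\ge\delta>0$ for infinitely many $j$. By Lemma 3.2 and $\Delta^{\rm P}\le\Delta_{\max}$, the number of consecutive failed cycles at such points is bounded. The number of cycles allowed in a major iteration tends to infinity. So infinitely many major iterations lower $\phi$ by at least $\kappa\delta$, which is impossible. Thus $\chi(x_j)\to0$, and Lemma 3.1 gives (i).

For (ii), the pairs lie in $\Omega\times Y$, and their limit points are $0$-critical by continuity. Pass to a subsequence converging to $(x_*,y_*)$, and attach the subscript $l$ to the quantities in the last iteration of the $l$th phase. The test in step 2 of Algorithm 2.1 implies (3.7), and $\rho(\epsilon_l)/2\le\Delta_l\le\sqrt{\epsilon_l}$. Hence

$$\|\hat x_l-z_l\|\le\Delta_l\to0,\qquad\|\hat y_l-y_l\|\le\tfrac32\sigma\sqrt{3m\Delta_l}\to0,\qquad\lambda_l\le\epsilon_l/\rho(\epsilon_l)\to0,$$

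where the last limit is (3.6). For $i\notin\mathcal A$, Lemma 3.3(i) gives $[w_l]_i^2/\mu_l\le\mu_l/c_i(z_l)^2\to0$. The condition $K\succeq0$ in (2.4) therefore yields numbers $\delta_l\to0$ such that

$$d^T\nabla_{xx}\mathcal L(z_l,y_l)d\ge-\delta_l\|d\|^2\quad\text{whenever }J_{\mathcal A}(z_l)d=0 .$$

For large $l$, the null space of $J_{\mathcal A}(z_l)$ contains $n-r_*$ orthonormal vectors. These converge along a further subsequence, and their limits span the required subspace. □

Conditions of the type in (ii) appear in Arutyunov (2000). They are closely related to the sequential second-order condition that Andreani *et al.* (2017) established for other algorithms. The principal novelty is part (iii), which we now make explicit.

**COROLLARY 3.7** Under A1, Algorithm 2.2 finds an $\epsilon$-critical pair in $o(\epsilon^{-2})$ iterations. If $\omega(t)\le L_Ht^\nu$ with $0<\nu\le1$, then for $\epsilon\in(0,1]$ the number of iterations is at most

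$$C(N+1)\big(D+\epsilon\,\theta(\epsilon)\log(2/\epsilon)\big)\Big[\frac m\epsilon+\frac1{\epsilon^{3/2}}+\frac{L_H^{1/(1+\nu)}}{\epsilon^{(2+\nu)/(1+\nu)}}+\frac{m^{1/3}(\sigma L_J)^{2/3}}{\epsilon^{5/3}}\Big],$$

where $C$ is an absolute constant. This is $O(\epsilon^{-5/3})$ whenever $\nu\ge1/2$, and in particular for locally Lipschitz Hessians.

*Proof.* Apply (3.8) with $\epsilon/2<\epsilon_l\le\epsilon$. The first claim follows from (3.6). For the second, (3.5) gives

$$1/\rho(\epsilon)\le\max\big\{27m,\ \epsilon^{-1/2},\ (8L_H/\epsilon)^{1/(1+\nu)},\ (108m\sigma^2L_J^2/\epsilon^2)^{1/3}\big\}. \qquad\square$$

If $\nu\le1/2$, or if the constraints are linear, the order is $\epsilon^{-(2+\nu)/(1+\nu)}$. This equals the lower bound that Cartis *et al.* (2017) proved for a broad class of second-order methods on *unconstrained* problems.

We close the section by showing that the new phase eventually leaves the iterates of S2QP undisturbed near a regular solution. A KKT pair $(x_*,y_*)$ of (NP) with active set $\mathcal A$ satisfies the *strong second-order sufficient conditions* if $J_{\mathcal A}(x_*)$ has full row rank, $[y_*]_{\mathcal A}>0$, and $\nabla_{xx}\mathcal L(x_*,y_*)$ is positive definite on ${\rm null}\,J_{\mathcal A}(x_*)$.

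**THEOREM 3.8** Assume A1 and A2. Suppose that the base points converge to $x_*$, that $(x_*,y_*)$ satisfies the strong second-order sufficient conditions, and that $\sigma>\|y_*\|_\infty$. Then only finitely many restarts occur.

*Proof.* For $x$ near $x_*$, let $s$ minimize $M^I$. Then $s=-\nabla_x\mathcal L(x,y)$ for some $y$ that maximizes $-y^T(c+Js)$ over $Y$. Also $\|s\|^2\le2\chi(x)\to0$ as $x\to x_*$. So $y_i=0$ for $i\notin\mathcal A$, and $y\to y_*$ by the rank condition. Hence $0<y_i<\sigma$ for $i\in\mathcal A$, which forces $[c+Js]_{\mathcal A}=0$.

The map $(x,y_{\mathcal A})\mapsto(\nabla_x\mathcal L,c_{\mathcal A})$ thus takes a value of size $O(\|s\|)$. Its Jacobian at the solution is nonsingular, so $\|x-x_*\|=O(\|s\|)$. Since

$$\phi(x)-\chi(x)\le M^I(x_*-x)=\phi(x_*)+O(\|x-x_*\|^2),$$

there is a constant $C>\kappa$ such that $\phi(x)-\phi(x_*)\le C\chi(x)$ near $x_*$.

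Suppose that a restart occurs in a late major iteration $j$ with tolerance $\epsilon$. All base points satisfy $\phi\ge\phi(x_*)$, so $\phi(\bar x_j)-\phi(x_*)\ge\epsilon$. Hence $\chi\ge\epsilon/C$ at each base point in step 1. By Lemma 3.2, only $O(\log(1/\epsilon))$ consecutive cycles can fail, and each success multiplies $\phi-\phi(x_*)$ by at most $1-\kappa/C$. After $\lceil\epsilon^{-1/2}\rceil$ cycles we therefore have $\phi(\bar x_j)-\phi(x_*)=o(\epsilon)$. This is a contradiction for large $j$. □

After the last restart the S2QP iterations form one uninterrupted run. The superlinear convergence results of Gould & Robinson (2012, Section 3) apply to that run under their own hypotheses.

## 4. Two variants of the relaxed phase

The relaxed phase takes steps shorter than the distance over which quadratic models of the data are accurate. We may therefore re-use each evaluation many times.

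Suppose that $\omega(t)\le L_Ht$ with $L_H\ge1$ known, and let $R=\sqrt{\epsilon/(24L_H)}$. The *model-based phase* with tolerance $\epsilon$ runs Algorithm 2.1 with tolerance $\epsilon/2$ and initial radius $\min\{1/(27m),R\}$. It replaces $f$ and $c$ by their second-order Taylor polynomials at an anchor $a$, which is initially the starting point. Whenever an accepted step gives $\|z-a\|>R$, we set $a\leftarrow z$, rebuild the polynomials and keep the current radius.

**THEOREM 4.1** Assume A1 and $\omega(t)\le L_Ht$ with $L_H\ge1$ known. Algorithm 2.2 with model-based phases finds an $\epsilon$-critical pair with $O(\epsilon^{-5/3})$ subproblems and $O(\epsilon^{-3/2})$ evaluations of $f$, $c$ and their first two derivatives.

*Proof.* Consider a phase with tolerance $\epsilon$. The polynomial data admit $\omega=0$ and the same $L_J$ on all of $\mathbb R^n$. The first part of Lemma 3.5 therefore gives $\Delta\ge\rho'/2$, where

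$$\rho'=\min\big\{1/(27m),\ R,\ (\epsilon^2/(432m\sigma^2L_J^2))^{1/3}\big\}.$$

For $y\in Y$ and $\|x-a\|\le1$, the model Lagrangian is in error by at most $L_H\|x-a\|^3/6$, and its gradient by at most $L_H\|x-a\|^2/2$. The first bound also holds for $\phi$ and $\phi_\mu$, since both are obtained by maximizing over $y$.

Let $S$ be the sum of the radii of the steps accepted since the anchor was set. The model of $\phi_\mu$ has fallen by at least $\epsilon S/16$, and $\|z-a\|\le\min\{S,2R\}$. Hence

$$\phi_\mu(a)-\phi_\mu(z)\ge\frac{\epsilon S}{16}-\frac{4L_HR^2S}6=\frac{\epsilon S}{16}-\frac{\epsilon S}{36}\ge\frac{\epsilon S}{32}.$$

By Lemma 3.3(i), the radii of all accepted steps in the phase thus sum to $O(1/\epsilon)$. Each is at least $\rho'/2$, so the phase has $O(\epsilon^{-5/3})$ iterations, including the $O(\log(2/\epsilon))$ halvings. Each change of anchor requires $S>R$, so there are $O(\epsilon^{-3/2})$ anchors.

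The returned point lies within $2R$ of the anchor. There the error in $\nabla_x\mathcal L$ is at most $\epsilon/12$, and the error in $\Gamma$ is at most $\epsilon R/9$. The returned pair is therefore $\epsilon$-critical for the true data. It remains to sum over the tolerances $\epsilon_l$ and to add the $O(\epsilon^{-3/2})$ iterations of S2QP counted in the proof of Theorem 3.6. □

The order $\epsilon^{-3/2}$ for evaluations is the best possible among dimension-free bounds, even without constraints (Carmon *et al.*, 2020). What Theorem 4.1 adds to Cartis *et al.* (2022) is the simultaneous bound on the total number of tractable subproblems.

The second variant concerns the problem studied by Hinder & Ye (2024). Starting from a strictly feasible point, they find a $\mu$-approximate Fritz John point of (NP) with $O(\mu^{-7/4})$ trust-region subproblems. The multipliers need not be bounded in this setting.

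**THEOREM 4.2** Let $J$ be $L_J$-Lipschitz, and let the Hessians of $f$ and of each $c_i$ be $L_H$-Lipschitz, on $\mathbb R^n$. Put $\beta=\min\{1/18,(16L_H)^{-1/2},(24L_J)^{-2/3}\}$. Let $0<\mu\le1$ and $c(x_0)>0$, and suppose that $\psi_\mu=f-\mu\sum_i\log c_i$ is bounded below on $\{c>0\}$. Then the iteration described in the proof solves at most

$$1+16\beta^{-1}\big(\psi_\mu(x_0)-\inf\psi_\mu\big)\mu^{-5/3}$$

trust-region subproblems and returns a pair $(x,y)$ with

$$c(x)>0,\qquad\mu/4\le y_ic_i(x)\le9\mu/4\ \text{ for all }i,\qquad\|\nabla_x\mathcal L(x,y)\|\le\mu\sqrt{1+\|y\|_1}.$$

*Proof.* Let $\delta=\beta\mu^{5/3}$. At a strictly feasible $z$, set $y_i=w_i=\mu/c_i(z)$, $\zeta=1+\|y\|_1$ and $\Delta=\beta\mu^{2/3}\zeta^{-1/2}$. Solve (REQP) and compute (2.5). Return $(z+s,y^+)$ if $\pi\le\delta/8$, and otherwise move to $z+\alpha s$.

Lemma 3.3(ii) holds for $p(u)=-\mu\log u$, because $-\log(1+b)\le-b+b^2$ for $|b|\le1/2$. This is the only property of $p$ used in Lemma 3.4. Also $\|w\|_\infty L_J\Delta^2\le L_J\beta^2\mu^{4/3}\le\mu/2$. So that lemma holds with $\psi_\mu$ in place of $\phi_\mu$ and with $\omega(t)=\zeta L_Ht$. By (3.2), each $c_i$ changes by at most half its value, and strict feasibility is preserved.

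If $\pi>\delta/8$, then $\alpha^2\pi\ge\delta/8$. The two error terms in (3.3) are at most $\frac12L_H\beta^2\delta$ and $\frac12L_J^2\beta^3\delta$, and each of these is at most $\delta/32$. So $\psi_\mu$ falls by at least $\delta/16$, which gives the count.

If $\pi\le\delta/8$, then $\lambda\Delta\le\mu\sqrt\zeta/4$ and $\|WJs\|\le\sqrt{\beta/8}\,\mu^{4/3}\le\mu/12$. Hence $\alpha=1$ and $|y_i^+-y_i|\le y_i/2$, which gives the bounds on $y_i^+c_i(z+s)$. Finally, by (3.4),

$$\|\nabla_x\mathcal L(z+s,y^+)\|\le\big(\tfrac14+L_H\beta^2+3L_J\beta^{3/2}\big)\mu\sqrt\zeta\le\tfrac12\mu\sqrt\zeta\le\mu\sqrt{1+\|y^+\|_1}. \qquad\square$$

## 5. An example of slow progress

We now show that Corollary 3.7 fails for unmodified S2QP, even with exact Hessians and global solutions of (EQP). Fix $\sigma$ and all parameters of S2QP, including $N$. Put $b=\Delta_{\min}/4$ and $\gamma=\sigma/(4\tau_f\Delta_{\max})$. For $x=(\xi_1,\xi_2,\xi_3)$ let

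$$f(x)=-2\epsilon\xi_1+\tfrac12\xi_2^2+\gamma\cos\xi_3,\qquad c(x)=(b-\xi_3,\ b+\xi_3,\ 1/\epsilon-\xi_1). \tag{5.1}$$

For $2\epsilon<\sigma$ the function $\phi$ has bounded level sets and satisfies $\phi\ge-2-\gamma$. We may take $L_J=0$, $L_H=\gamma$ and $\nu=1$.

**PROPOSITION 5.1** Apply S2QP to (5.1) from $(0,2\epsilon,0)$, with $B=I$, the exact Hessian $H$, and a global solution of (EQP) at every iteration. If $\epsilon$ is sufficiently small, then none of the first $\lfloor1/(4\epsilon^2)\rfloor$ iterates belongs to an $\epsilon$-critical pair.

*Proof.* We show by induction that the $k$th iterate is $(4\epsilon k,(-1)^k2\epsilon,0)$, with $\Delta^{\rm P}\ge\Delta_{\min}$, as long as $k\le1/(4\epsilon^2)$. At such a point the second component of $\nabla_x\mathcal L$ is $\pm2\epsilon$ for every $y$, so the result follows.

Suppose that the claim holds for $k$, and that $k+1\le1/(4\epsilon^2)$. Then $g=(-2\epsilon,\pm2\epsilon,0)$, $H={\rm diag}(0,1,-\gamma)$, $s^{\rm P}=-g$ and $\mathcal A(s^{\rm P})=\emptyset$. If $4\epsilon\le\Delta_{\min}$, the Cauchy step is $2s^{\rm P}$ and $\Delta M^H(s^{\rm CP})=8\epsilon^2$.

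The objective of (EQP) is $-2\epsilon s_1+\frac12s_2^2-\frac12\gamma s_3^2$. For small $\epsilon$ its global solutions have

$$s_1=2\epsilon/\gamma,\qquad s_2=0,\qquad|s_3|=\sqrt{(\Delta^{\rm A})^2-s_1^2}\ge\Delta^{\rm A}/2 .$$

Such a step violates one of the first two constraints by at least $\Delta^{\rm A}/4$. Therefore

$$\Delta M^H(s^{\rm P}+s^{\rm A})\le6\epsilon^2+\frac{4\epsilon^2}\gamma+\frac\gamma2(\Delta^{\rm A})^2-\frac\sigma4\Delta^{\rm A}\le6\epsilon^2+\frac{4\epsilon^2}\gamma-\frac\sigma8\Delta_{\min}<0$$

for small $\epsilon$. So (2.1) fails and the Cauchy step is taken. The model is exact along this step, so the cycle succeeds at its first iteration. This completes the induction. □

## 6. Conclusions and future work

We have added a relaxed accelerator phase to S2QP and strengthened its global convergence theorem. With bounded iterates and locally Lipschitz Hessians, the modified method finds an $\epsilon$-critical pair of ($\ell_1$-$\sigma$) with $O(\epsilon^{-5/3})$ tractable subproblems, however degenerate the constraints. The worst-case rate comes from the new phase. The S2QP cycles supply the criticality of all limit points of the major iterates and the fast local convergence.

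The closest earlier work is that of Hinder & Ye (2024). We owe to them the plan of taking damped trust-region steps on a barrier function and testing for termination at a primal–dual trial point. Combining a barrier with the $\ell_1$-penalty is also well established (see Gould *et al.*, 2015), and Lemma 3.3(ii) is a self-concordance estimate in the style of Nesterov & Nemirovskii (1994).

The difference lies in the model. With the exact barrier Hessian, negative curvature in $H$ can cancel the constraint term, so a small model decrease need not make $\|WJs\|$ small. In (REQP) that term is overweighted, which has two effects.

* The surplus absorbs the cross term between the linear and quadratic parts of the constraints. Only the error of order $\Delta^4/\mu$ in (3.3) remains.
* It places $\|WJs\|^2/\mu$ in the guaranteed decrease, which in turn controls the change of multipliers in (3.4).

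Both estimates then permit a radius of order $\epsilon^{2/3}$, and hence a decrease of order $\epsilon^{5/3}$ per step.

We do not know whether the exponent $5/3$ can be lowered to $3/2$ with constants polynomial in $m$ and $n$. We claim no improvement for the stricter termination test $\chi(x)\le\epsilon^2$. Updates of $\sigma$, inexact subproblem solutions and numerical performance are left for future work.
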